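\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\Delta}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rul}{\leftarrow}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\SD}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\Safe}{\p{Safe}}
\newcommand{\St}{\p{St}}
\newcommand{\gn}[1]{\lceil #1\rceil}
\newcommand{\defin}[1]{\left\{\begin{array}{r@{\;}l}#1\end{array}\right\}}

\begin{document}

\title{The Exact Strength of Safe Induction over the Natural Numbers and its Implications for the Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
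\maketitle

\begin{abstract}
Safe induction constructs the set defined by non-monotone rules without an induction order: a fact is derived only when no continuation of the induction process can make it underivable. This paper determines the strength of that principle. Over the natural numbers, finite first-order definitions safely define exactly the relations obtained by non-monotone $\Pi^1_2$ induction. Those whose result is closed under the rules define exactly the relations that are both $\Pi^1_2$-inductive and coinductive, a class that properly contains everything the well-founded semantics can define. The safely defined truth predicate of arithmetic is complete for $\Pi^1_2$ induction. In finite contexts, we show that safe induction is $\Delta^P_2$-complete under randomized reductions. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method evaluates all iterated inductive definitions without being given their induction order. Finally, we show that an atom is true in the well-founded model exactly if it remains safely defined when the rules read their conditions through auxiliary copies of the defined predicates.
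\end{abstract}

\section{Introduction}

This paper studies how much can be defined by applying rules cautiously. A non-monotone rule, such as ``$I\models\neg\varphi$ if $I\not\models\varphi$'', must not be applied too early. Mathematicians prevent this by supplying an induction order. \citet{DBV17} showed that the order can be replaced by a single requirement, \emph{safety}: derive a fact only if it will stay derivable however the rules are applied afterwards. All maximal safe inductions have the same limit. For monotone, ordered and iterated inductive definitions, this limit is the intended set.

The well-founded semantics has long been proposed as the formal counterpart of the same idea \citep{D98,DV14}, and it is still explained in terms of safe rule application \citep{VD26,V26}. It is therefore important to know how the two principles compare. \citet{DBV17} left several parts of this comparison open. They showed that safe induction in finite contexts is co-NP-hard and in $\Delta^P_2$. They asked for a tractable construction that needs no induction order, and conjectured that the well-founded semantics is one for the definitions met in practice. They also observed that safety accepts some unnatural derivations, and concluded that a convention on definitions had yet to be identified.

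The following informal definition shows where the strength of safety comes from.

\begin{definition}\label{def:retained}
Let $\psi$ be a propositional formula with at most one model. The \emph{retained} literals over its variables are defined inductively:
\begin{itemize}
\item a literal is retained if the retained literals are not exactly those true in a model of $\psi$;
\item a literal is retained if it is retained.
\end{itemize}
\end{definition}

Initially every literal is derivable. A literal of the model stays derivable whatever happens. Any other literal ceases to be derivable in the process that derives exactly the model. So one safe step finds the model if there is one, and derives all literals otherwise. Safety is a universal condition, yet here it produces a witness for an existential statement.

This works when the witness is unique. Over the natural numbers, witnesses of $\Sigma^1_2$ statements can always be made unique. We show that such searches can moreover be iterated through the transfinite, in a way that unsafe continuations cannot disturb. Call a definition \emph{safely total} if its safely defined set is closed under its rules. Our main result is the following (Theorem~\ref{thm:main}).

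\begin{quote}\em
In the standard model of arithmetic, a relation is safely defined by a finite first-order definition if and only if it is definable by a non-monotone $\Pi^1_2$ induction. It is defined by a safely total one if and only if both it and its complement are definable by such inductions.
\end{quote}

Iterated inductive definitions and the well-founded semantics define only $\Delta^1_2$ relations in this context. Safely total definitions already define complete $\Sigma^1_2$ sets. Hence no translation, whatever auxiliary predicates it uses, reduces safe induction to the well-founded semantics. The full strength is reached by a natural example, the truth definition $T(\gn\varphi)\rul\varphi$ (Theorem~\ref{thm:truth}).

In finite contexts, witnesses can be made unique by random hashing. This gives $\Delta^P_2$-completeness under randomized reductions (Theorem~\ref{thm:finite}). Furthermore, Definition~\ref{def:retained} turns out to be an iterated inductive definition. It follows that, unless $\mathrm{NP}=\mathrm{RP}$, no tractable order-free construction covers all iterated definitions (Corollary~\ref{cor:hidden}). Our last result is positive. It gives a two-valued convention that cuts safe induction down to precisely the well-founded semantics (Theorem~\ref{thm:relay}).

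\section{Scope of the study and related work}

\subsection{Related work}

Safe inductions were introduced by \citet{DBV17}. They were generalized to lattices and compared with approximation fixpoint theory by \citet{BVD17,BVD18}, who showed that well-founded conclusions are safe and that safety can yield more. Those comparisons concern two semantics of the same rules. We compare what the two principles can define using any rules. To our knowledge, the relations safely definable over the natural numbers have not been determined before, and co-NP-hardness was the best lower bound in finite contexts.

Over the natural numbers, positive first-order induction defines the $\Pi^1_1$ relations \citep{Spector61,M74}. So do normal logic programs under the well-founded semantics \citep{Schlipf95}. Non-monotone inductions with analytical operators were studied by \citet{RA74}, \citet{Cenzer74} and \citet{HK76}, among others. In that work the set quantifiers are written into the rules. Here the rules are first-order and the set quantifiers come from safety alone.

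Several of our tools are borrowed. Unique witnesses come from the Novikov--Kond\^o--Addison theorem \citep{M09} and from the isolation lemma of \citet{VV86}. Naming a stage of an induction by an element that enters at that stage is the idea behind stage comparison \citep{M74}. Section~\ref{sec:wf} is inspired by the theory of asynchronous circuits, where ternary simulation is exact once every wire may have its own delay \citep{BS87,MSB12}.

\subsection{Limits of the study}

The main theorem concerns the standard model of arithmetic and allows arbitrary first-order rule bodies. In finite contexts we do not prove completeness under deterministic reductions. Proposition~\ref{prop:blackbox} shows that a black-box reduction cannot achieve it.

We do not claim that the definitions constructed below occur in mathematical practice. The conjecture of \citet{DBV17} is about practice, so it is not a formal statement. Our results exclude its extension to all iterated definitions or to all safely total ones.

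\section{Formal definitions and safe inductions}

\subsection{Preliminaries}

A \emph{definition} $\D$ is a set of rules $\forall\bar x\,(P(\bar x)\rul\varphi)$ with first-order bodies $\varphi$. We omit the leading quantifiers. Except for the truth definition, definitions are finite, and we may merge the rules for each predicate into one. A \emph{context} is a structure interpreting the symbols other than the defined predicates. By the context $\N$ we mean $(\N,0,1,+,\times)$.

Fix a context. An \emph{atom} is a defined predicate applied to domain elements, and a \emph{state} is a set of atoms. An atom is \emph{derivable} in a state $I$ if its body is true in $I$. We write $\Gamma(I)$ for the set of these atoms. The state $I$ is \emph{saturated} if $\Gamma(I)\subseteq I$. The following notions make sense for any operator $\Gamma$ on a power set.

\begin{definition}
A \emph{natural induction} from $I$ is a $\subseteq$-increasing sequence $(I_\xi)_{\xi\le\beta}$, possibly with repetitions, such that $I_0=I$, $I_{\xi+1}\subseteq I_\xi\cup\Gamma(I_\xi)$, and unions are taken at limit ordinals. Its last state $J$ is \emph{reachable} from $I$, written $I\reach J$. The atoms \emph{safe} in $I$ are those of
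\[\Safe(I)=\bigcap\{\Gamma(J)\mid I\reach J\}.\]
The induction is \emph{safe} if $I_{\xi+1}\subseteq I_\xi\cup\Safe(I_\xi)$ for all $\xi<\beta$. It is \emph{safe-terminal} if moreover $\Safe(I_\beta)\subseteq I_\beta$.
\end{definition}

\begin{theorem}[\citealp{DBV17}]\label{thm:confluence}
All safe-terminal inductions from $\emptyset$ have the same last state.
\end{theorem}

This state is the \emph{safely defined structure}, written $\SD(\D)$ or $\SD(\Gamma)$. It is the limit of the \emph{eager} induction, which adds all safe atoms at each step. Every safe induction from $\emptyset$ extends to a safe-terminal one, and so stays within $\SD(\D)$. A relation is \emph{safely defined} by $\D$ if it is the value of a defined predicate in $\SD(\D)$. We call $\D$ \emph{safely total} if $\SD(\D)$ is saturated.

\begin{definition}\label{def:iterated}
Let $\propto$ be a transitive relation on atoms. Write $B\prec A$ if $B\propto A$ and not $A\propto B$. The definition $\D$ is \emph{iterated} over $\propto$ if $\prec$ is well-founded and $A\in\Gamma(I)$ implies $A\in\Gamma(J)$ whenever $I$ and $J$ agree on $\{B\mid B\prec A\}$ and $I\cap\{B\mid B\propto A\}\subseteq J$. It is \emph{iterated} if it is iterated over some $\propto$.
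\end{definition}

A natural induction \emph{respects} $\propto$ if it derives $A$ only from states that contain all their derivable atoms $B\prec A$. If $\D$ is iterated over $\propto$, then some induction from $\emptyset$ respects $\propto$ and has a saturated last state, and every such induction ends in $\SD(\D)$ \citep{DBV17}. Thus iterated definitions are safely total.

We use the well-founded semantics in the form given by \citet{VG93}. Let $\Gamma(I,K)$ be the set of atoms whose body is true when positive occurrences of defined predicates are evaluated in $I$ and negative ones in $K$. Let $\St(K)$ be the least fixpoint of $\Gamma(\cdot,K)$. The operator $\St$ is antitone. The \emph{well-founded model} is the pair $(L,U)$, where $L$ is the least fixpoint of $\St^2$ and $U=\St(L)$. We have $L\subseteq U$ and $L=\St(U)$. Atoms in $L$ are true, and atoms outside $U$ are false.

\subsection{Non-monotone $\Pi^1_2$ induction}

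All classes of the analytical hierarchy are lightface.

\begin{definition}
An operator $\Phi$ on the subsets of $\N$, not necessarily monotone, is $\Pi^1_2$ if the relation $n\in\Phi(X)$ is $\Pi^1_2$. Its \emph{stages} are $X_0=\emptyset$ and $X_{\alpha+1}=X_\alpha\cup\Phi(X_\alpha)$, with unions at limits. Their union is $\Phi^\infty$. A relation is \emph{$\Pi^1_2$-inductive} if it equals $f^{-1}(\Phi^\infty)$ for such a $\Phi$ and a total recursive $f$.
\end{definition}

We may always assume that $X\subseteq\Phi(X)$. Two operators can be combined by running them on disjoint copies of $\N$. Completeness for this class refers to recursive many-one reductions.

\section{Finding a unique witness by safe induction}

We now formalize Definition~\ref{def:retained} and extend it with a check for well-foundedness.

\begin{definition}
A \emph{test} $\tau$ consists of a non-empty set $V$ of variables, a family $\CC$ of subsets of $V$, a set $N$ of nodes, and a binary relation $<_Y$ on $N$ for each $Y\subseteq V$. A \emph{witness} is a set $Y\in\CC$ such that $<_Y$ is well-founded.

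The atoms of $\tau$ are $B_0(v)$ and $B_1(v)$ for $v\in V$, and $W(s)$ for $s\in N$. A state
\begin{itemize}
\item \emph{guesses} $Y$ if its $B$-atoms are exactly $B_1(v)$ for $v\in Y$ and $B_0(v)$ for $v\notin Y$;
\item is \emph{broken} if it contains both $B_0(v)$ and $B_1(v)$ for some $v$;
\item is \emph{accepting} if it guesses a member of $\CC$ and contains every $W(s)$.
\end{itemize}
The operator $\Gamma_\tau$ is given by two rules.
\begin{itemize}
\item $B_b(v)$ is derivable in $I$ iff $B_b(v)\in I$ or $I$ is not accepting.
\item $W(s)$ is derivable in $I$ iff $I$ is broken, or $I$ guesses some $Y$ and contains $W(t)$ for all $t<_Ys$.
\end{itemize}
\end{definition}

Whatever the relations $<_Y$ are, we have
\begin{equation}\label{eq:finished}
\Gamma_\tau(I)=I\ \text{ if $I$ is accepting},\qquad
\Gamma_\tau(I)=\text{all atoms}\ \text{ if $I$ is broken}.
\end{equation}
So a natural induction never leaves an accepting state, and once broken it stays broken.

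If $\tau$ has exactly one witness, its \emph{outcome} is the accepting state that guesses this witness. If it has none, its outcome is the set of all its atoms, which is broken.

\begin{lemma}\label{lem:test}
Let $\tau$ be a test.
\begin{enumerate}
\item[(a)] An accepting state is reachable from $\emptyset$ if and only if it guesses a witness.
\item[(b)] If $\tau$ has at most one witness, a safe induction leads from $\emptyset$ to its outcome. If $N=\emptyset$, one step suffices.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a natural induction from $\emptyset$ ends in an accepting state that guesses $Y$. None of its states is broken, and any of them that guesses a set guesses $Y$. Hence $W(s)$ is derived strictly later than $W(t)$ whenever $t<_Ys$. Every $W(s)$ is derived, so $<_Y$ is well-founded.

Conversely, let $Y$ be a witness. The empty state is not accepting, so we can derive the $B$-atoms that guess $Y$ in one step. We then derive the atoms $W(s)$ in order of $<_Y$-rank.

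(b) Let $Y$ be the only witness. We check that the induction just described is safe. By (a), a state reachable from $\emptyset$ is either not accepting or contains the $B$-atoms that guess $Y$. In both cases these atoms are derivable. When $W(s)$ is derived, the state guesses $Y$ and contains $W(t)$ for all $t<_Ys$. Each superset of this state is broken or still guesses $Y$, so $W(s)$ stays derivable.

If there is no witness, no accepting state is reachable, so all $B$-atoms are safe in $\emptyset$. Once they are derived the state is broken, and all $W$-atoms are safe.
\end{proof}

\section{Safe induction over the natural numbers}

\begin{theorem}\label{thm:main}
In the context $\N$, the following hold.
\begin{enumerate}
\item[(a)] A relation is safely defined by some finite definition if and only if it is $\Pi^1_2$-inductive.
\item[(b)] A relation is safely defined by some safely total finite definition if and only if both it and its complement are $\Pi^1_2$-inductive.
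\item[(c)] The set of codes of safely total finite definitions is a complete $\Pi^1_2$-inductive set.
\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:sim}, and is proven after them. Where convenient, we identify atoms with natural numbers.

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $\Gamma_e$, for $e\in\N$, be operators on the subsets of $\N$ such that the relation $a\in\Gamma_e(I)$ is $\Delta^1_1$. Then the relation ``$a$ is safe in $I$ for $\Gamma_e$'' is $\Pi^1_2$.
\end{proposition}

\begin{proof}
Deleting the repetitions from a natural induction leaves a natural induction of countable length with the same last state. This can be coded by a set of numbers that gives a linear order and a state for each of its points. That the order is a well-order is a $\Pi^1_1$ condition, and the other conditions on a code are $\Delta^1_1$. Now $a$ is safe in $I$ iff every set either fails to code a natural induction from $I$ or codes one in whose last state $a$ is derivable. This is a universal set quantifier applied to a $\Sigma^1_1$ condition.
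\end{proof}

\subsection{Simulating a $\Pi^1_2$ induction}

Fix a $\Pi^1_2$ operator $\Phi$ with $X\subseteq\Phi(X)$, and let $X_\alpha$ be its stages.

\begin{lemma}\label{lem:uniform}
There is an arithmetical formula $\lambda(t,s,k,X,Y)$ with the following property. Let $\tau(X,k)$ be the test in which $V=N=\N$, $\CC$ contains all subsets of $\N$, and $t<_Ys$ means $\lambda(t,s,k,X,Y)$. Then $\tau(X,k)$ has no witness if $k\in\Phi(X)$, and exactly one otherwise.
\end{lemma}

\begin{proof}
Write $k\notin\Phi(X)$ as $\exists Y{\subseteq}\N\,P(k,X,Y)$ with $P$ in $\Pi^1_1$. By the Novikov--Kond\^o--Addison theorem, there is a $\Pi^1_1$ relation $P^*\subseteq P$ such that, for all $k$ and $X$, if $P(k,X,Y)$ holds for some $Y$ then $P^*(k,X,Y)$ holds for exactly one. By the normal form theorem for $\Pi^1_1$, there is a tree of finite sequences, recursive uniformly in $k,X,Y$, that has no infinite branch iff $P^*(k,X,Y)$. For both theorems see \citet[Chapter~4]{M09}. Let $\lambda$ say that $t$ and $s$ code nodes of this tree and that $t$ properly extends $s$.
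\end{proof}

Thus a row of tests, one for each $k$, computes $\Phi(X)$ from $X$. Three difficulties arise in iterating this.

First, a row can be used only once, and the stages have no names in advance. We let each element $n$ name the stage at which it enters, and give it its own row.

Second, at a limit stage no new row is available until a new element has entered. That element must be selected by safety alone. The rows needed to refute the wrong candidates must therefore be usable by unsafe inductions, while safe inductions leave them untouched. We achieve this with a liar atom that activates all rows. It is derivable but never safe.

Third, an unsafe induction may run ahead to an incorrect later stage and refute a correct candidate there. We prevent this by letting the current stage advance only when all elements that a row has failed to refute have completed their own rows.

The defined predicates are $\p{Liar}/0$, $\p{In}/1$, $B_0/3$, $B_1/3$, $W/3$ and $\p{Out}$. The \emph{cell} $(n,k)$ consists of the atoms $B_b(n,k,v)$ and $W(n,k,s)$. For a cell $c$ we write $J|c$ for the part of $J$ in $c$, regarded as a state of a test. We use the following first-order abbreviations, which are not additional defined predicates:
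\begin{align*}
\p{Broken}(n,k)&:=\exists v\,(B_0(n,k,v)\land B_1(n,k,v)),\\
\p{Guess}(n,k)&:=\forall v\,(B_0(n,k,v)\Leftrightarrow\neg B_1(n,k,v)),\\
\p{Acc}(n,k)&:=\p{Guess}(n,k)\land\forall s\,W(n,k,s),\\
\p{Active}(n)&:=\p{In}(n)\lor\p{Liar},\\
\p{Done}(n)&:=\p{In}(n)\land\forall k\,(\p{Broken}(n,k)\lor\p{Acc}(n,k)),\\
\p{Settled}(n)&:=\p{Done}(n)\land\forall k\,(\p{Broken}(n,k)\Rightarrow\p{Done}(k)),\\
\p{Below}(n,k,s)&:=\forall t\,\bigl(\lambda(t,s,k,\p{Settled},B_1(n,k,\cdot))\Rightarrow W(n,k,t)\bigr).
\end{align*}
Given an arithmetical stopping condition $\theta(X)$ and a total recursive $f$, let $\D_{\theta,f}$ be
\[
\defin{
\p{Liar}&\rul\neg\p{Liar}\land\neg\theta(\p{Settled})\\
\p{In}(n)&\rul\p{In}(n)\lor(\neg\theta(\p{Settled})\land\neg\p{Acc}(n,n))\\
B_b(n,k,v)&\rul\p{Active}(n)\land(B_b(n,k,v)\lor\neg\p{Acc}(n,k))\qquad(b=0,1)\\
W(n,k,s)&\rul\p{Active}(n)\land{}\\
&\qquad\bigl(\p{Broken}(n,k)\lor(\p{Guess}(n,k)\land\p{Below}(n,k,s))\bigr)\\
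\p{Out}(\bar x)&\rul\exists n\,(f(\bar x)=n\land\p{In}(n))
}.
\]
Write $X(J)$ for the set of numbers settled in $J$. For every state $J$ and cell $c=(n,k)$,
\begin{equation}\label{eq:cell}
\Gamma(J)|c=\begin{cases}
\Gamma_{\tau(X(J),k)}(J|c)&\text{if $n$ is active in $J$,}\\
\emptyset&\text{otherwise.}
\end{cases}
\end{equation}
By \eqref{eq:finished}, along any natural induction a broken cell stays broken and an accepting cell does not change. Hence a number that is done stays done, with the same broken cells, and a number that is settled stays settled. We call this \emph{persistence}.

Let $\kappa$ be the least ordinal such that $\theta(X_\kappa)$ holds or $X_{\kappa+1}=X_\kappa$. For $\alpha\le\kappa$, define the state $I_\alpha$ as follows. For each $\beta<\alpha$ and $n\in X_{\beta+1}\setminus X_\beta$, it contains $\p{In}(n)$, and each of its cells $(n,k)$ holds the outcome of $\tau(X_\beta,k)$. It contains nothing else.

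Such a cell $(n,k)$ is broken if $k\in X_{\beta+1}$ and accepting otherwise. Since $X_{\beta+1}\subseteq X_\alpha$, we have $X(I_\alpha)=X_\alpha$. The states $I_\alpha$ increase from $I_0=\emptyset$, and at limits they are the union of the earlier ones.

The next lemma applies to all continuations, safe or not.

\begin{lemma}\label{lem:barrier}
Let $\alpha<\kappa$ and $n\in X_{\alpha+1}\setminus X_\alpha$. Suppose that $I_\alpha\reach J$ and $n$ is not done in $J$. Then $X(J)=X_\alpha$, and no cell $(m,n)$ with $m\notin X_\alpha$ is accepting in $J$.
\end{lemma}

\begin{proof}
Let $(J_\xi)$ be a natural induction from $I_\alpha$ to $J$. By persistence, $n$ is done in no $J_\xi$. We prove both claims for $J_\xi$ by induction on $\xi$.

Let $m\notin X_\alpha$ and $c=(m,n)$. By \eqref{eq:cell} and the induction hypothesis, $(J_\eta|c)_{\eta\le\xi}$ is a natural induction from $\emptyset$ for $\tau(X_\alpha,n)$. This test has no witness, since $n\in\Phi(X_\alpha)$. By Lemma~\ref{lem:test}(a), $c$ is not accepting in $J_\xi$.

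If $m$ were settled in $J_\xi$, then $c$ would have to be broken, and so $n$ would be done. Hence $X(J_\xi)\subseteq X_\alpha$. Persistence gives the reverse inclusion.
\end{proof}

\begin{lemma}\label{lem:step}
For $\alpha<\kappa$, a safe induction leads from $I_\alpha$ to $I_{\alpha+1}$.
\end{lemma}

\begin{proof}
Call $n$ \emph{new} if $n\in X_{\alpha+1}\setminus X_\alpha$. Let $n$ be new and let $I_\alpha\reach J$. If $\p{In}(n)\in J$, then $\p{In}(n)$ is derivable in $J$. Otherwise $n$ is not done in $J$, and Lemma~\ref{lem:barrier} shows that $X(J)=X_\alpha$ and that $(n,n)$ is not accepting. As $\theta(X_\alpha)$ is false, $\p{In}(n)$ is again derivable. So the atoms $\p{In}(n)$ with $n$ new are safe in $I_\alpha$, and we derive them all.

Next let $c=(n,k)$ with $n$ new. Every state $J$ that is reachable from $I_\alpha$ and contains $\p{In}(n)$ satisfies
\begin{equation}\label{eq:local}
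\Gamma(J)|c=\Gamma_{\tau(X_\alpha,k)}(J|c).
\end{equation}
If $n$ is not done in $J$, this follows from \eqref{eq:cell} and Lemma~\ref{lem:barrier}. If $n$ is done, then $c$ is broken or accepting, and it follows from \eqref{eq:cell} and \eqref{eq:finished}.

By \eqref{eq:local}, any natural induction from such a $J$ restricts on $c$ to a natural induction for $\tau(X_\alpha,k)$. Applying \eqref{eq:local} to its last state, we see that an atom which is safe in $J|c$ for the test is safe in $J$. So the safe induction of Lemma~\ref{lem:test}(b) can be carried out safely in $c$. Doing this for one cell after another, we reach $I_{\alpha+1}$.
\end{proof}

\begin{proposition}\label{prop:sim}
The safely defined structure of $\D_{\theta,f}$ is
\[S=I_\kappa\cup\{\p{Out}(\bar x)\mid f(\bar x)\in X_\kappa\}.\]
It is saturated if and only if $\theta(X_\kappa)$ holds.
\end{proposition}

\begin{proof}
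Concatenating the inductions of Lemma~\ref{lem:step} gives a safe induction from $\emptyset$ to $I_\kappa$. The rule for $\p{Out}$ is positive, so one more safe step leads to $S$.

In $S$, the cells $(n,k)$ with $n\in X_\kappa$ are accepting or contain all their atoms, and the other numbers are not active. So the only atoms outside $S$ that can be derivable in $S$ are $\p{Liar}$ and the $\p{In}(n)$ with $n\notin X_\kappa$. If $\theta(X_\kappa)$ holds, none of them is derivable. Then $S$ is saturated and our induction is safe-terminal.

Suppose that $\theta(X_\kappa)$ fails, so that $\Phi(X_\kappa)=X_\kappa$. Then $\p{Liar}$ is derivable and $S$ is not saturated. The atom $\p{Liar}$ is not safe, since deriving it falsifies its body.

Let $n\notin X_\kappa$. The test $\tau(X_\kappa,n)$ has a witness. From $S$, derive $\p{Liar}$, and then follow in the cell $(n,n)$ the induction to an accepting state given by Lemma~\ref{lem:test}(a). No $\p{In}$-atom is added, so the settled set remains $X_\kappa$, and by \eqref{eq:cell} this is a natural induction. In its last state $\p{In}(n)$ is not derivable.

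Thus no atom outside $S$ is safe in $S$. Our induction is again safe-terminal, and Theorem~\ref{thm:confluence} applies.
\end{proof}

\subsection{The characterization and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the upper bounds. Satisfaction of first-order formulas in expansions of $\N$ is $\Delta^1_1$, so Proposition~\ref{prop:upper} applies to the family of all finite definitions. The eager induction is the sequence of stages of the $\Pi^1_2$ operator $\Safe$. This gives the upper bound in (a).

A saturated stage of the eager induction equals $\SD(\D)$. For (b), add a second component to the operator, which receives the atoms outside $I$ when the first component $I$ is saturated. If $\D$ is safely total, this component ends as the complement of $\SD(\D)$. For (c), run the eager inductions of all definitions side by side, and record $e$ when the $e$-th one is saturated.

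For the lower bounds let $R=f^{-1}(\Phi^\infty)$, and use Proposition~\ref{prop:sim}.

(a) Let $\theta$ be false. Then $X_\kappa=\Phi^\infty$, and $\p{Out}$ has the value $R$.

(b) After combining two operators, we may assume that the complement of $R$ is $g^{-1}(\Phi^\infty)$ with $g$ recursive. Let $\theta(X)$ be $\forall\bar x\,(f(\bar x)\in X\lor g(\bar x)\in X)$. It holds of $\Phi^\infty$, and hence of $X_\kappa$ by the choice of $\kappa$. So $\D_{\theta,f}$ is safely total. The sets $f^{-1}(X_\kappa)$ and $g^{-1}(X_\kappa)$ cover all tuples and lie within $R$ and its complement respectively. Hence $f^{-1}(X_\kappa)=R$.

(c) Given $\bar a$, let $\theta(X)$ be $f(\bar a)\in X$. The definition $\D_{\theta,f}$ is computable from $\bar a$, and it is safely total iff $\bar a\in R$.
\end{proof}

\begin{corollary}\label{cor:separation}
In the context $\N$, every $\Sigma^1_2$ set is safely defined by a safely total finite definition. A complete $\Sigma^1_2$ set is neither defined by a finite iterated definition, nor given by the true atoms of a predicate in the well-founded model of a finite definition.
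\end{corollary}

\begin{proof}
A $\Pi^1_2$ induction can produce a given $\Pi^1_2$ set and a flag in its first step. Once the flag is present, it can produce the complement on another copy of $\N$. So Theorem~\ref{thm:main}(b) gives the first claim.

For the second, we show that both methods define only $\Delta^1_2$ sets. Let $\D$ be iterated. Then $A\in\SD(\D)$ iff there exist a relation $\propto$ over which $\D$ is iterated and a code of a natural induction from $\emptyset$ that respects $\propto$ and ends in a saturated state containing $A$. The conditions on these objects are $\Pi^1_1$, so the statement is $\Sigma^1_2$. Replacing ``containing'' by ``omitting'' gives a $\Sigma^1_2$ description of $A\notin\SD(\D)$.

Likewise, one set can code the countable iteration of $\St^2$ from $\emptyset$ to a fixpoint, together with the iterations that compute each value of $\St$. Being such a code is $\Pi^1_1$, and every such code ends in $L$. So $L$ and its complement are $\Sigma^1_2$.
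\end{proof}

\paragraph{Theory of truth}
Let $\D_{\p{Truth}}$ consist of the rules $T(\gn\varphi)\rul\varphi$, for all sentences $\varphi$ of arithmetic with the additional predicate $T$. \citet{DBV17} discuss it as a partly paradoxical definition and compare it with the construction of \citet{Kripke75}. Kripke's least fixpoint is a complete $\Pi^1_1$ set, and revision theory leads to complete $\Pi^1_2$ sets \citep{Burgess86}. Safe truth is more complex than either.

\begin{theorem}\label{thm:truth}
In the context $\N$, $\SD(\D_{\p{Truth}})$ is a complete $\Pi^1_2$-inductive set.
\end{theorem}

\begin{proof}
The operator $\Gamma_T$ of $\D_{\p{Truth}}$ is $\Delta^1_1$, so the set is $\Pi^1_2$-inductive by Proposition~\ref{prop:upper}.

Let $\Gamma$ be the operator of a finite definition. The relation $n\in\Gamma(X)$ is arithmetical. By the diagonal lemma, there is a formula $\psi(x)$ with $x$ free such that, with $h(n)=\gn{\psi(\underline n)}$, we have $(\N,I)\models\psi(\underline n)$ iff $n\in\Gamma(h^{-1}(I))$. In other words, $h$ is a recursive injection with
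\[h^{-1}(\Gamma_T(I))=\Gamma(h^{-1}(I))\quad\text{for all }I.\]
Hence $h^{-1}$ maps natural inductions for $\Gamma_T$ from $I$ to natural inductions for $\Gamma$ from $h^{-1}(I)$. Every natural induction $(J_\xi)$ of the second kind arises in this way, from $(I\cup h(J_\xi))$.

So $h(n)$ is safe in $I$ iff $n$ is safe in $h^{-1}(I)$. The two eager inductions therefore correspond stage by stage, and $\SD(\Gamma)=h^{-1}(\SD(\Gamma_T))$. Completeness follows from Theorem~\ref{thm:main}(a).
\end{proof}

\paragraph{Summary: implications for the logic of definitions}
On iterated definitions, safety merely reproduces what the induction order would give. As a principle of definition in its own right it is much stronger. This extra strength does not depend on paradox, since it is present in definitions whose safely defined structure is closed under all the rules.

\section{Safe induction in finite contexts}

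In this section tests have no nodes, so their witnesses are the members of $\CC$. We use two results of \citet{VV86}. First, a randomized algorithm running in time polynomial in $\ell$ produces a circuit $h$ that, for each non-empty $Z\subseteq\{0,1\}^\ell$, accepts exactly one member of $Z$ with probability at least $1/(8\ell)$. Second, if a polynomial-time algorithm decides satisfiability correctly on the CNF formulas with at most one model, then $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Complexity of the safely defined structure}
For a fixed definition, membership in the safely defined structure of a finite context is in $\Delta^P_2$ \citep{DBV17}. We match this bound under randomized reductions.

\begin{theorem}\label{thm:finite}
There is a finite definition $\D$ with the following property. For every language $\mathcal L\in\Delta^P_2$, a randomized polynomial-time algorithm maps each word $w$ to a finite context and an atom $A$ such that, with probability at least $1-2^{-|w|}$, $\D$ is safely total in this context, and $A\in\SD(\D)$ iff $w\in\mathcal L$.
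\end{theorem}

\begin{proof}
We may assume that the oracle machine for $\mathcal L$ asks exactly $m$ queries on $w$, with $m\geq 1$ polynomial in $|w|$, and accepts iff the last answer is $1$. Let $a_1,\dots,a_m$ be the correct answers. From $w$ we can compute circuits $D_i(z_1,\dots,z_{i-1},y)$, with $y\in\{0,1\}^\ell$, such that $a_i=1$ iff $D_i(a_1,\dots,a_{i-1},y)$ holds for some $y$.

For $i\le m$ and $j\le8\ell(|w|+m)$, draw independent isolating circuits $h_{ij}$. Convert $D_i\land h_{ij}(y)$ to a CNF formula $\psi_{ij}$ with one new variable for each gate. For every value of the $z$-variables, this preserves the number of solutions. Rename so that the formulas share only $z$-variables. With probability at least $1-me^{-(|w|+m)}\ge1-2^{-|w|}$, each $i$ with $a_i=1$ has a $j$ such that $\psi_{ij}(a_1,\dots,a_{i-1},\cdot)$ has exactly one solution. Assume this from now on.

The context lists the \emph{levels} $i$ in order, the cells $(i,j)$, and the variables and clauses, with their incidence relations. A cell holds the atoms $B_b(v)$ for the variables $v$ of $\psi_{ij}$ other than the $z$-variables. It is \emph{accepting} if it guesses an assignment that satisfies $\psi_{ij}$ when each $z_{i'}$ is read as $\p{Ans}_1(i')$. A level is \emph{answered} if $\p{Ans}_0$ or $\p{Ans}_1$ holds of it, and \emph{ready} if all earlier levels are answered. Let $\p{End}$ say that level $m$ is answered. All these conditions are first-order. With heads restricted to the appropriate sorts, $\D$ is
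\[
\defin{
B_b(v)&\rul\p{End}\lor\bigl(\text{the level of $v$ is ready}\land{}\\
&\qquad(B_b(v)\lor\text{the cell of $v$ is not accepting})\bigr)\qquad(b=0,1)\\
\p{Ans}_1(i)&\rul\p{Ans}_1(i)\lor(\neg\p{End}\land\text{some cell of level $i$ is accepting})\\
\p{Ans}_0(i)&\rul\p{Ans}_0(i)\lor(\neg\p{End}\land\text{all cells of level $i$ are broken})
},
\]
and $A$ is $\p{Ans}_1(m)$.

Consider any natural induction from $\emptyset$, up to and including its first state satisfying $\p{End}$, if there is one. We claim that no level gets both answers, and argue by induction on the level $i$. Until $i$ is ready, its cells are empty and it is unanswered. Once it is ready, the values of $z_1,\dots,z_{i-1}$ are constant by the induction hypothesis. Each cell of level $i$ then evolves under the operator of a fixed test. So accepting cells stay accepting and broken cells stay broken. Hence, once the cell condition for one answer holds, it continues to hold, and the other answer is never derived. This proves the claim. It also shows that $\p{End}$ is reached only when all levels are answered.

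Now suppose that a safe induction has reached a state whose answer atoms are $\p{Ans}_{a_{i'}}(i')$ for $i'<i$, and whose cells of levels $i$ and above are empty. If $a_i=1$, select a cell of level $i$ whose test has exactly one witness. If $a_i=0$, select all cells of level $i$; their tests have no witness.

The atoms in the outcomes of the selected tests are safe. They stay derivable before $\p{End}$ by Lemma~\ref{lem:test}(b), and all $B$-atoms are derivable once $\p{End}$ holds. We derive them. Then $\p{Ans}_{a_i}(i)$ is safe. Indeed, a continuation that has not derived it has left level $i$ unanswered, so $\p{End}$ is false and the cell condition still holds. We derive it and pass to the next level.

After level $m$, all $B$-atoms are safe. Adding them gives a saturated state, which is therefore $\SD(\D)$. It contains $A$ iff $a_m=1$.
\end{proof}

A deterministic reduction from satisfiability would have to make some atom safely defined exactly when a set $C$ of solutions is non-empty. The next proposition shows that polynomially many atoms cannot do this when the search space is exponential and the rules inspect $C$ only through polynomially many membership queries.

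\begin{proposition}\label{prop:blackbox}
Let $n,q\ge1$ and $k=(n+1)q$, and let $\Omega$ be a set with more than $n^3k^2+nk$ elements. For each $C\subseteq\Omega$ let $\Gamma^C$ be an operator on the same $n$ atoms. Suppose that for each state $I$, the value $\Gamma^C(I)$ is determined by at most $q$ adaptive membership queries to $C$. Then $\SD(\Gamma^C)\subseteq\SD(\Gamma^\emptyset)$ for some non-empty $C$.
\end{proposition}

\begin{proof}
If an atom $A$ is unsafe in $I$ for $\Gamma^C$, this is shown by evaluating $\Gamma^C$ in at most $n+1$ states. The queries form a \emph{certificate} $(P,Q)$: we have $P\subseteq C$, $Q\cap C=\emptyset$ and $|P|+|Q|\le k$, and $A$ is unsafe in $I$ for every $C'$ that contains $P$ and avoids $Q$.

Put $M=n^2k$ and start with $I=Z=\emptyset$. Suppose that there are $A\notin I$ and $Z'\subseteq\Omega$ with $|Z'|\le Mk$ such that $A$ is safe in $I$ for every $C$ avoiding $Z\cup Z'$. Then add $A$ to $I$ and $Z'$ to $Z$, and repeat. When this stops, $|Z|\le n^3k^2$, and $I$ is reached by a safe induction for every $C$ avoiding $Z$. In particular $I\subseteq\SD(\Gamma^\emptyset)$.

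Since the process has stopped, for each $A\notin I$ we can successively find $M$ certificates whose sets $P$ avoid $Z$ and are pairwise disjoint. Choose one of them, $(P_A,Q_A)$, uniformly and independently for each $A$. For $A\ne B$, the probability that $P_A$ meets $Q_B$ is at most $k/M=1/n^2$. So some choice has no such conflict.

Let $C$ consist of the sets $P_A$ and one element outside $Z$ and all $Q_A$. Then $C$ is non-empty and avoids $Z$, and every $A\notin I$ is unsafe in $I$ for $\Gamma^C$. Hence $\SD(\Gamma^C)=I$.
\end{proof}

\paragraph{Iterated definitions without their induction order}
One might hope that the difficulty disappears when an induction order is known to exist. It does not. Let $\varphi$ be a first-order sentence over the vocabulary of the context and some new predicates $\bar Y$. In each context it determines a test without nodes: the variables are the domain atoms of $\bar Y$, and $\CC$ consists of the values of $\bar Y$ that satisfy $\varphi$. Acceptance is first-order, so the operator of this test is that of a finite definition $\D_\varphi$.

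\begin{theorem}\label{thm:implicit}
In every context in which $\varphi$ has at most one solution, $\D_\varphi$ is an iterated definition, and it defines the outcome of the test.
\end{theorem}

\begin{proof}
Let $Z$ be the outcome, and put $B\propto A$ iff $A\notin Z$. This relation is transitive. We have $B\prec A$ iff $B\in Z$ and $A\notin Z$, so $\prec$ is well-founded.

No state other than $Z$ is accepting. Hence atoms of $Z$ are derivable in every state, and the other atoms are derivable in every state except $Z$. So the condition of Definition~\ref{def:iterated} could fail only with $A\notin Z$ and $J=Z$. In that case its hypotheses give $I\subseteq Z$ and $I\cap Z=Z$. Thus $I=Z$, and $A$ is not derivable in $I$ either.

Finally, $Z$ is saturated, and it is reached safely by Lemma~\ref{lem:test}(b).
\end{proof}

\begin{corollary}\label{cor:hidden}
\begin{enumerate}
\item[(a)] Some finite definition is iterated in every finite context and defines a query that no finite definition expresses under the well-founded semantics, even with auxiliary predicates.
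\item[(b)] There is a finite definition $\D$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes $\SD(\D)$ on all finite contexts in which $\D$ is iterated.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) \citet{DHK95} proved that there is a first-order sentence $\varphi(\bar Y)$ with exactly one solution in every finite structure, such that some component of the solution is not definable in least fixpoint logic. By Theorem~\ref{thm:implicit}, $\D_\varphi$ is iterated in every finite context and defines this component. The true atoms of a well-founded model are definable in least fixpoint logic, as the least fixpoint of $\St^2$.

(b) Let the context encode a CNF formula, and let $\varphi(Y)$ say that $Y$ is the set of variables true in a model of it. If the formula has at most one model, $\D_\varphi$ is iterated, and its defined structure is broken iff the formula is unsatisfiable. The second result of Valiant and Vazirani now applies.
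\end{proof}

\section{On the role of the well-founded semantics}\label{sec:wf}

Our constructions rely on every part of every rule seeing a derived fact at the same instant. In Definition~\ref{def:retained}, the second rule takes over at the very moment the first ceases to apply. \citet{DBV17} found this kind of derivation unnatural in the definition $\{P\rul\neg P,\ P\rul P\}$. Suppose that we introduce a synonym $R$ for $P$:
\[\{P\rul\neg P,\quad P\rul R,\quad R\rul P\}.\]
Now $P$ is unsafe, because $R$ may lag behind it. This suggests a convention: \emph{a derivation should remain safe when the rules read their conditions through synonyms.}

\begin{definition}
Let $P(\bar x)\rul\varphi$ be a rule of $\D$, with the variables $\bar x$ not requantified in $\varphi$. To \emph{relay} an occurrence $Q(\bar t)$ of a defined predicate in $\varphi$ is to replace it by $R(\bar x,\bar t)$, for a new predicate $R$, and to add the rule $R(\bar x,\bar y)\rul Q(\bar y)$. A \emph{relayed version} of $\D$ is obtained by relaying any set of occurrences in $\D$. The version in which all are relayed is $\D^*$.
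\end{definition}

We call $R(\bar a,\bar b)$ a \emph{copy} of $Q(\bar b)$ \emph{owned} by $P(\bar a)$. It is positive or negative according to the relayed occurrence. The atoms of $\D$ are called \emph{original}. For a set $I$ of original atoms, let $\widehat I$ consist of $I$ and all copies of its members.

\begin{theorem}\label{thm:relay}
Let $\D$ be a finite definition with well-founded model $(L,U)$ in an arbitrary context.
\begin{enumerate}
\item[(a)] $L\subseteq\SD(\D')$ for every relayed version $\D'$.
\item[(b)] $\SD(\D^*)=\widehat L$. The original atoms that occur in states reachable from $\widehat L$ under $\D^*$ are exactly those of $U$.
\item[(c)] $\D^*$ is safely total if and only if $L=U$.
\end{enumerate}
In particular, an atom is true in the well-founded model if and only if it is safely defined in every relayed version.
\end{theorem}

For $\D'=\D$, part (a) is the known soundness of the well-founded semantics for safe induction \citep{BVD17}.

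\begin{proof}
(a) Let $I\subseteq L$ and $K=\St(I)$. Then $I\subseteq L\subseteq U\subseteq K$. In any state between $\widehat I$ and $\widehat K$, each occurrence in an original rule, relayed or not, is evaluated in a set between $I$ and $K$. So the derivable original atoms include $\Gamma(I,K)$ and lie within $\Gamma(K,I)=K$. The derivable copies lie within $\widehat K$. Hence every state reachable from $\widehat I$ is contained in $\widehat K$, and all atoms of $\Gamma(I,K)$ are safe in $\widehat I$.

These atoms belong to $\Gamma(L,U)=L$. We derive them and then their copies, which are safe because their rules are positive. Iterating from $\emptyset$, we safely reach some $\widehat I$ with $I\subseteq L$ and $\Gamma(I,\St(I))\subseteq I$. Then $\St^2(I)\subseteq I$, and so $I=L$.

(b) By (a), $\widehat L$ is reached safely, and states reachable from it lie within $\widehat U$. All copies derivable in $\widehat L$ belong to it. Let $A\notin L$ be an original atom derivable in $\widehat L$. We show that it is unsafe.

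Starting from $\widehat L$, repeatedly derive all derivable original atoms and all derivable positive copies not owned by $A$, until nothing changes. Let $J$ be the resulting set of original atoms. Then $A\in J$. An original atom $B\ne A$ now reads $J$ through its positive copies and $L$ through its negative ones, so it is derivable iff $B\in\Gamma(J,L)$. Hence $\Gamma(J,L)\subseteq J$. It follows that $U\subseteq J$, and so $J=U$.

Now derive the negative copies of members of $U$ that are owned by $A$. In the resulting state, $A$ is derivable iff $A\in\Gamma(L,U)=L$, which is false. So $A$ is unsafe, and $\SD(\D^*)=\widehat L$. The same process with no atom excepted shows that all of $U$ can be reached.

(c) The state $\widehat L$ is saturated iff $\Gamma(L,L)\subseteq L$. This inclusion implies $U=\St(L)\subseteq L$. Conversely, if $L=U$ then $\Gamma(L,L)=\Gamma(L,U)=L$.
\end{proof}

\section{Conclusion}

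For metamathematics, we have identified the strength of an elementary-looking principle. First-order rules, applied only when they will remain applicable, define over the natural numbers exactly the $\Pi^1_2$-inductive relations. The truth definition of arithmetic attains this strength.

For knowledge representation, the results qualify the sense in which the induction order is dispensable. It does not affect the defined set. Yet unless $\mathrm{NP}=\mathrm{RP}$, knowing that an order exists is not enough to compute that set efficiently.

For logic programming, the well-founded semantics cannot be identified with safe rule application, even after rewriting the rules. It is exactly the part of safe rule application that survives relaying. This characterizes the well-founded model by the two-valued induction process alone.

\end{document}
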